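\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ptr}{P_{\mathrm{tr}}}
\newcommand{\Psp}{P_{\mathrm{sp}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hit}{hit}

\begin{document}

\title{A Jury Theorem for Random Transitive Vote Delegation\\ on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study transitive vote delegation on a network. Delegators choose proxies at random, members of a delegation cycle choose again, and each voter independently favors the ex-ante majority alternative with probability $p>1/2$. For every network and every set of voters that all citizens can reach, we give a criterion for the majority to win with probability tending to one. It is exact outside one borderline case, comes with exponential upper and lower bounds, and involves only the crossing of two independent random walks. We then let each of $N$ citizens vote independently with probability $n/N$. On connected graphs whose degrees differ by at most a factor $\Delta$, the minority wins with probability at most $2\exp(-c_p n^3/(\Delta N^2))$. At small turnout rates, the order of this exponent is best possible, so regular networks can require $n\gg N^{2/3}$. On vertex-transitive graphs, we determine the order of the exponent from the spectrum and give a spectral condition under which one voter collects almost all votes.
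\end{abstract}

\section{Introduction}

\subsection{Motivation and Results}

Liquid democracy differs from ordinary proxy voting in that delegation is transitive. A citizen who has received votes may pass all of them on. Parties and blockchain communities that allow this need to know whether the majority will still prevail, and how many members must vote in person to ensure it.

\citet{GMS} study this question when delegators do not know the preferences of their proxies. They model delegation by giving each delegated vote to an independently and uniformly chosen voter. They find that delegation favors the ex-ante minority, but that the majority still wins with probability tending to one as the expected number of voters grows, however many citizens delegate. They name transitive delegation as one way to obtain their process.

Under transitive delegation, however, votes that meet stay together. They also travel along a social network. In this paper, we take both features into account. Each delegator picks a proxy at random among her contacts, and the members of any cycle pick again. We establish three main results.

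First, we obtain a jury theorem for arbitrary networks, which may be directed and weighted, and arbitrary sets of voters that all citizens can reach. A \emph{trail} is a random walk that starts at a random citizen and stops at the first voter. Its \emph{exposure} is the probability that a second, independent trail crosses it. If each voter favors the majority alternative with probability $p$, then the majority wins with probability tending to one when more than a fraction $1/(2p)$ of the trails have vanishing exposure. This fails when the fraction is smaller than $1/(2p)$. Exposure also controls the rate of convergence and the distribution of voting power.

Second, we find the turnout that suffices for all networks with a given spread of degrees. Suppose that the $N$ citizens decide independently, with a common probability, whether to vote, and that $n$ do so on average. On a connected graph whose largest degree is at most $\Delta$ times its smallest, the jury theorem holds if
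\[
n\gg \Delta^{1/3}N^{2/3}.
\]
For each integer $\Delta\geq1$, no constant multiple of the right-hand side suffices for all such graphs.

Third, when all citizens have the same position in an undirected network, we compute an effective number of voters from the eigenvalues of the network. The required turnout is of order $\log N$ on a two-dimensional torus and of order $\sqrt N$ on the complete graph, which is the worst network of this kind. When the effective number tends to one, a single voter collects almost all votes. On these networks, forwarding each vote separately restores the error exponent of conventional voting up to a factor depending on $p$.

\subsection{Application to Information Aggregation}

The results also apply when everybody wants the correct alternative and voters follow independent signals. Our first theorem allows the signals to have different precisions and the choice of proxies to depend on these precisions. It therefore covers delegators who can recognize competent contacts, too.

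A small example shows the effect of transitivity. There are three voters and two delegators, and everybody knows everybody. If the two votes go to independent voters, one voter holds three of the five votes with probability $1/3$. Under transitive delegation, each delegator has four possible proxies. Of the $16$ profiles, one is a cycle, and in $9$ of the other $15$ both votes reach the same voter. A single signal now decides with probability $3/5$.

\section{Related Literature}

\citet{KMP} show that no local delegation mechanism can both avoid harm and sometimes improve on direct voting. \citet{Golz} study the largest weight in a growing random delegation graph. \citet{Berinsky} give sufficient conditions for liquid democracy to find the correct alternative, including a bound on the largest weight. They verify them in models without a social network, in which the propensity to delegate does not change with the population. \citet{Chatterjee} identify classes of graphs and mechanisms for which delegation to better-informed neighbors performs well. In comparison, we give a nearly exact condition for all networks and let the turnout rate vanish. The principle that aggregation requires small individual influence appears in \citet{HKM} and \citet{GJ}. Our task is to find out how much influence delegation creates.

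Our delegation profile is the random rooted forest of \citet{Wilson}. \citet{USK} average over such forests to define a fractional delegation rule and study its axioms and computation. On the complete graph, the appearance of a giant tree when there are $o(\sqrt N)$ roots is classical \citep{Pavlov}. Forests whose roots arise from killing the walk at a constant rate are studied by \citet{AG} and \citet{AGMQ}, and \citet{Moumeni} bounds their tree sizes from above by hitting probabilities. The matrix $K$ in our appendix is the kernel of that literature. Our roots are instead determined before anybody delegates.

Our main tools are Wilson's algorithm and an inequality of \citet{LPS}. Together they give the probability that two citizens lie in the same tree, up to a constant factor. This average cannot decide an election, since it may be dominated by a small part of the population. The main new step, Lemmas~\ref{l:paths} and~\ref{l:new}, passes from the average to the distribution. Lemma~\ref{l:soft}(b) adapts Proposition~3.4 of \citet{PSSS}. The estimate~\eqref{green} is a version of the standard bound on return probabilities in regular graphs \citep[Chapter~6]{AF}.

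\section{Model}

A set $V$ of $N\geq2$ citizens chooses between alternatives $A$ and $B$. The members of a set $U\subseteq V$ are \emph{voters}, and all others are \emph{delegators}. Each voter favors $A$ with probability $p\in(\frac12,1)$, independently of everything else. Thus $A$ is the alternative of the ex-ante majority.

A \emph{network} is a stochastic matrix $Q$ on $V$, where $Q(x,y)$ is the probability that $x$ picks $y$ as her proxy. On a \emph{graph}, which is always simple, undirected and connected, she picks a neighbor uniformly. Under \emph{fixed turnout}, $U$ is given, and every citizen can reach $U$ by steps of positive probability. Under \emph{random turnout}, $Q$ is irreducible, each citizen is a voter independently with probability $q\in(0,1)$, and $n:=qN$. We compare three procedures:
\begin{itemize}
\item Conventional voting: Delegators abstain.
\item Transitive delegation: Delegators pick proxies independently. As long as there is a cycle, the members of a cycle pick again. Each vote then follows the chain of proxies to a voter.
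\item Split delegation: Each vote is forwarded according to $Q$, independently of the other votes, until it reaches a voter.
\end{itemize}
The alternative with more votes wins. A fair coin decides if there is a tie or no voter. We write $\Ptr$ and $\Psp$ for the probability that $A$ wins under transitive and split delegation. On the complete graph, given $U$, split delegation is the free delegation of \citet{GMS}.

Transitive delegation ends in a forest with one tree per voter. This forest has the law of independent choices conditioned on having no cycle \citep{Wilson}. On a graph, all cycle-free profiles are therefore equally likely. We write $\rho(x)$ for the voter who casts the vote of $x$, and $s_v:=|\rho^{-1}(v)|/N$ for the \emph{share} of voter $v$. If $U=\emptyset$, we treat the coin as a single voter with share one.

Let $X_0,X_1,\dots$ be a Markov chain with matrix $Q$ and uniform starting point, independent of $U$. The \emph{trail} $X$ is this walk stopped at $\tau:=\min\{i\geq0:X_i\in U\}$, and $R:=\{X_0,\dots,X_\tau\}$. If $U=\emptyset$, then $\tau=\infty$ and $R=V$. Primes denote an independent walk with the same $U$. The \emph{exposure} of the trail is
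\[
\chi:=\PP(R'\cap R\neq\emptyset\mid U,R).
\]

Throughout, $c$ and $C$ are positive constants that depend only on their subscripts. We write $a\asymp b$ if $a/b$ lies between two positive constants, and $a\gg b$ if $a/b\to\infty$. The \emph{jury theorem holds} along a sequence of polities if $\Ptr\to1$.

\section{Results}

We begin with examples. Under conventional voting with random turnout, the probability that $B$ wins is exponentially small in $n$. Table~\ref{tab} shows the number that takes the place of $n$ under transitive delegation. Among the tori, a higher dimension calls for a higher turnout, up to dimension five.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Network & Effective number of voters & Jury theorem holds iff\\ \hline
Cycle & $n$ & $n\gg1$\\
Torus, dimension 2 & $1+n/\log(N/n)$ & $n\gg\log N$\\
Torus, dimension 3 & $1+n^{3/2}/N^{1/2}$ & $n\gg N^{1/3}$\\
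Torus, dimension 4 & $1+(n^2/N)\log(N/n)$ & $n\gg\sqrt{N/\log N}$\\
Torus, fixed dimension $\geq5$ & $1+n^2/N$ & $n\gg\sqrt N$\\
Complete graph, expanders & $1+n^2/N$ & $n\gg\sqrt N$\\ \hline
\end{tabular}
\caption{Orders of magnitude under random turnout with $2\leq n\leq N/2$.}
\label{tab}
\end{table}

\subsection{Arbitrary Networks}

In the first theorem only, voter $v$ may favor $A$ with an individual probability $p_v\leq p$. Define
\[
\alpha(t):=\PP(\text{the trail ends at an $A$-voter and }\chi\leq t).
\]

\begin{theorem}\label{t:jury}
Consider any network with fixed turnout, and let $t,\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\alpha(t)\geq\frac12+\eps$, then $1-\Ptr\leq2\exp\bigl(-\eps^3/(4t)\bigr)$.
\item[(ii)] If $\alpha(t)\leq\frac12-\eps$, then $1-\Ptr\geq\eps\,(1-p)^{2^{16}/(\eps^3t)}$.
\end{enumerate}
Part (ii) also holds under random turnout.
\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

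Both bounds are exponential in $1/t$, and their constants do not depend on the network. When all $p_v$ equal $p$, we have $\alpha(t)=p\,\PP(\chi\leq t)$. For a sequence of polities with fixed turnout, let
\[
\phi:=\lim_{t\downarrow0}\ \liminf\ \PP(\chi\leq t),
\]
where the lower limit is taken along the sequence. Then the jury theorem holds if $\phi>1/(2p)$ and fails if $\phi<1/(2p)$. In particular, it holds for every $p>\frac12$ if and only if the probability that two trails cross tends to zero.

The reason is that exposure describes voting power. Let $L_k$ be the expected total share of the $k$ voters with the most votes, or of all voters if there are fewer than $k$.

\begin{theorem}\label{t:power}
For any network with fixed or random turnout, any integer $k\geq1$ and any $t\in(0,1)$,
\[
\PP(\chi>t)-20(kt)^{-1/3}\ \leq\ L_k\ \leq\ \PP(\chi>t)+2(kt)^{1/2}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

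Thus a large multiple of $1/t$ voters holds nearly the share $\PP(\chi>t)$ or more, while a small multiple holds little more than that share.

\subsection{How Much Turnout Is Enough?}

A designer may know little about the network. The \emph{degree ratio} of a graph is its largest degree divided by its smallest. From now on, turnout is random.

\begin{theorem}\label{t:worst}
\begin{enumerate}
\item[(i)] On every graph with degree ratio at most $\Delta$,
\[
1-\Ptr\leq2\exp\Bigl(-c_p\,\frac{n^3}{\Delta N^2}\Bigr).
\]
\item[(ii)] There is an absolute constant $q_0>0$ with the following property. For every integer $\Delta\geq1$, every $q\leq q_0$ and every $N_0\geq\Delta/q^3$, some graph with degree ratio $\Delta$ and $N_0\leq N\leq2N_0$ satisfies
\[
1-\Ptr\geq\tfrac14(1-p)^{Cn^3/(\Delta N^2)}\qquad\text{for all }p\in(\tfrac12,1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

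Taking $N_0=\lambda\Delta/q^3$ with fixed $\lambda\geq1$ and $q\to0$ shows that no constant multiple of $\Delta^{1/3}N^{2/3}$ voters is enough. The graphs in (ii) consist of many small communities attached to a well-connected core. Most communities contain no voter, so their votes enter the core in bundles and merge there.

Good expansion of the whole network lowers the threshold to $\sqrt N$. For symmetric $Q$, let $0=\mu_1<\mu_2\leq\dots\leq\mu_N$ be the eigenvalues of $I-Q$. By \emph{expanders} we mean symmetric networks with $\mu_2$ bounded away from zero.

\begin{proposition}\label{p:exp}
If $Q$ is symmetric and $\mu_2\geq\gamma>0$, then
\[
\tfrac14(1-p)^{C_\gamma(1+n^2/N)}\leq1-\Ptr\leq2\exp(-c_{p,\gamma}\,n^2/N).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\subsection{Homogeneous Networks}

A network is \emph{homogeneous} if $Q$ is symmetric and the permutations of $V$ that preserve $Q$ act transitively. Vertex-transitive graphs are examples. For $1<n<N$, define $\kappa>0$ and the \emph{effective number of voters} $\nu=\nu(n)$ by
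\begin{equation}\label{nu}
n=\sum_{j=1}^N\frac{\kappa}{\kappa+\mu_j},\qquad
\nu:=\sum_{j=1}^N\Bigl(\frac{\kappa}{\kappa+\mu_j}\Bigr)^2.
\end{equation}

\begin{theorem}\label{t:hom}
On every homogeneous network and for every $1<n<N$,
\[
\tfrac14(1-p)^{C\nu}\leq1-\Ptr\leq2\exp(-c_p\,\nu).
\]
Hence, for each fixed $p$, the jury theorem holds if and only if $\nu\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

By the Cauchy--Schwarz inequality, $\nu\geq1+(n-1)^2/(N-1)$, with equality on the complete graph. There, a million citizens and ten thousand expected voters give $\nu\approx101$. The next result describes the extreme case.

\begin{theorem}\label{t:dict}
Along any sequence of homogeneous networks with $n\geq2$ and $\nu\to1$, the largest share tends to one in probability. If also $n\to\infty$, then $\Ptr\to p$.
\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

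\section{Split Delegation}

Each single vote reaches each voter with the same probability under split and transitive delegation. The outcomes can nevertheless be very different.

\begin{proposition}\label{p:split}
Under random turnout, $1-\Psp\leq2\exp(-c_pn)$ on every homogeneous network, and $1-\Psp\leq2\exp(-c_pn^2/(\Delta N))$ on every graph with degree ratio at most $\Delta$.
\end{proposition}
\begin{proof}See Appendix~\ref{app}.\end{proof}

So the large-electorate conclusion of \citet{GMS} extends to all homogeneous networks, provided that votes are forwarded separately. The thresholds for tori and the complete graph in Table~\ref{tab} are caused by bundling.

\section{Discussion and Conclusion}

We showed that the crossing of two random walks governs both the concentration of power and the outcome under random transitive delegation. A large number of voters does not by itself protect the majority. The number must be large relative to a threshold that depends on the network, and in the worst case this threshold is $\Delta^{1/3}N^{2/3}$. A designer can respond with a quorum of the appropriate size or, on homogeneous networks, by splitting bundles.

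Three issues remain open. Our criterion does not decide the case $\phi=1/(2p)$. Our constants are not optimized, so the results give the order of a safe quorum and not its numerical value. Finally, we assumed that cycles are resolved by choosing again. Platforms that discard the votes in a cycle need a separate analysis.

\appendix
\section{Proofs}\label{app}

Throughout, $x_1,x_2,\dots$ are independent uniformly chosen citizens, and $\theta:=(p-\frac12)/4$. The \emph{branch} of $x$ is the path from $x$ to $\rho(x)$ in the forest. We use three known results.

\begin{fact}[\citealp{Wilson}]\label{f:w}
Fix $U\neq\emptyset$ and give each citizen $x$ an infinite list of independent draws from $Q(x,\cdot)$, to be used in order. Almost surely, the removal of cycles ends, and the resulting forest does not depend on the order of removal. Moreover:
\begin{enumerate}
\item[(a)] The walk from $x$ that uses the $j$-th entry of a citizen's list on its $j$-th visit to her is distributed as a trail from $x$ and ends at $\rho(x)$.
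\item[(b)] The branches of $x_1,x_2,\dots$ can be generated in turn by Wilson's algorithm: run an independent walk from $x_i$ until it hits $U$ or an earlier branch, erase its loops chronologically, and add the resulting path.
\end{enumerate}
\end{fact}

\begin{fact}[\citealp{LPS}, Lemma~1.2 and Remark~1.3]\label{f:lps}
Consider two independent transient or killed Markov chains with the same transition probabilities and arbitrary starting points. The probability that the second meets the loop-erasure of the first is at least $2^{-8}$ times the probability that their paths meet.
\end{fact}

\begin{fact}[\citealp{FM}; \citealp{Lyons}]\label{f:mon}
If $Q$ is symmetric and $\emptyset\neq U\subseteq U^*$, the forests for $U$ and $U^*$ can be coupled so that every undirected edge of the second belongs to the first.
\end{fact}

Fact~\ref{f:mon} is the stochastic monotonicity of weighted spanning trees under identification of vertices. Our upper bounds come from an opinion poll.

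\begin{lemma}\label{l:poll}
Let turnout be fixed or random, and let $\mathcal G$ be a set of finite paths. Call the trail good if it ends at a voter and belongs to $\mathcal G$. Let $\eps,t>0$ and suppose that
\[
\PP(\text{good, ends at an $A$-voter})\geq\tfrac12+\eps,\qquad
\PP(\text{good, meets }\pi)\leq t\quad\text{for all }\pi\in\mathcal G.
\]
Then $1-\Ptr\leq2\exp(-\eps^3/(4t))$.
\end{lemma}

\begin{proof}
Each citizen carries independent data: whether she votes, her preference and her list. Let $k=\lceil\eps/(2t)\rceil$. In round $i\leq k$, follow the lists from $x_i$ as in Fact~\ref{f:w}(a). Before reading a citizen's data, abandon the round if they were read in an earlier round, or if the path up to and including her is not an initial segment of a member of $\mathcal G$. The round succeeds if it reaches an $A$-voter. In that case, the vote of $x_i$ is cast for $A$.

The citizens read in one round lie on a single member of $\mathcal G$. Given the earlier rounds, the unread data have their original law. If we replace the data already read by independent copies, the walk from $x_i$ becomes a trail with its original law. Round $i$ succeeds whenever this trail is good, ends at an $A$-voter and avoids the citizens already read. Its conditional success probability is thus at least $\frac12+\eps-(i-1)t\geq\frac12+\frac\eps2$. By comparison with a binomial variable and Hoeffding's inequality, the probability that at most $k/2$ sampled votes are cast for $A$ is at most $\exp(-k\eps^2/2)$.

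On the other hand, suppose that at most half of all votes are cast for $A$. Then at most $k/2$ sampled votes are cast for $A$ with conditional probability at least $\frac12$. Hence $1-\Ptr\leq2\exp(-k\eps^2/2)$.
\end{proof}

The next lemma is the key to the lower bounds. If trails of some class rarely cross each other, then most of them are rarely crossed by any trail.

\begin{lemma}\label{l:paths}
Fix $U\neq\emptyset$ and a set $\mathcal H$ of paths, and let $\beta=\PP(X,X'\in\mathcal H,\ R\cap R'\neq\emptyset)$. For all $t>0$,
\[
\PP(X\in\mathcal H,\ \chi>t)\leq3(\beta/t)^{1/3}.
\]
\end{lemma}

\begin{proof}
Put $\eps=(\beta/t)^{1/3}$. We may assume $0<\eps<1$, because $\beta=0$ forces $\PP(X\in\mathcal H)=0$. The set function
\[
\psi(D):=\PP(X'\in\mathcal H,\ R'\cap D\neq\emptyset)
\]
is monotone and subadditive, and $\E[\psi(R);X\in\mathcal H]=\beta$. Let $b=\beta/\eps$ and
\[
W:=\{z:\PP_z(\psi(R)\leq b)\geq\eps\},
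\]
where $\PP_z$ refers to a trail from $z$. Markov's inequality and the strong Markov property at the first visit outside $W$ give, respectively,
\begin{equation}\label{two}
\PP(X\in\mathcal H,\ \psi(R)>b)\leq\eps,\qquad
\PP(\psi(R)\leq b,\ R\not\subseteq W)\leq\eps.
\end{equation}

We claim that $m:=\max_z\E_z\psi(R\cap W)\leq b/\eps$. This is clear if $W=\emptyset$. Otherwise, by stopping at the first visit to $W$, we see that the maximum is attained at some $z\in W$. For a trail from $z$, let $\sigma$ be the first time $i\leq\tau$ with $\psi(\{X_0,\dots,X_i\})>b$. Such a time exists with probability at most $1-\eps$. The part of the trail before $\sigma$, or the whole trail if there is no such time, contributes at most $b$. The part from $\sigma$ on contributes at most $m$ in conditional expectation. So $m\leq b+(1-\eps)m$, which proves the claim.

Conditioning on the second trail instead of the first, we obtain
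\[
\E[\chi;\,X\in\mathcal H,\,R\subseteq W]
=\PP(X\in\mathcal H,\,R\subseteq W,\,R\cap R'\neq\emptyset)
\leq\E\,\psi(R'\cap W)\leq\beta/\eps^2=\eps t.
\]
Thus $\PP(X\in\mathcal H,\,R\subseteq W,\,\chi>t)\leq\eps$. Adding~\eqref{two} finishes the proof.
\end{proof}

\begin{lemma}\label{l:new}
Let $F_k$ be the set of citizens on the branches of $x_1,\dots,x_k$, with $F_k=V$ if $U=\emptyset$. For a trail that is independent of $F_k$ given $U$,
\[
\PP(R\cap F_k=\emptyset,\ \chi>t)\leq20(kt)^{-1/3}.
\]
\end{lemma}

\begin{proof}
It suffices to consider a fixed $U\neq\emptyset$. Condition on $F_k$, let $\mathcal H$ be the set of paths avoiding $F_k$, and define $\beta=\beta(F_k)$ as in Lemma~\ref{l:paths}. Put $h(x)=\PP_x(X\in\mathcal H)$. A trail conditioned to lie in $\mathcal H$ is a Markov chain with transition probabilities $Q(x,y)h(y)/h(x)$, killed after it reaches $U$. By Fact~\ref{f:lps}, with probability at least $2^{-8}\beta$, two independent trails both avoid $F_k$ and the second meets the loop-erasure of the first.

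Use these trails as the walks from $x_{k+1}$ and $x_{k+2}$ in Wilson's algorithm. On the event just described, $x_{k+1}$ and $x_{k+2}$ lie in one tree, and this tree contains none of $x_1,\dots,x_k$. Therefore
\[
2^{-8}\E\beta\leq\E\sum_vs_v^2(1-s_v)^k\leq\max_{0\leq s\leq1}s(1-s)^k\leq1/k.
\]
Lemma~\ref{l:paths} and Jensen's inequality give the bound $3(2^8/(kt))^{1/3}\leq20(kt)^{-1/3}$.
\end{proof}

Let $u_k$ be the probability that the tree of $x_{k+1}$ contains none of $x_1,\dots,x_k$. In Wilson's algorithm, this happens exactly when the trail from $x_{k+1}$ avoids $F_k$, and the trail then ends at $\rho(x_{k+1})$. In particular,
\begin{equation}\label{uk}
u_k\leq\PP(\chi\leq t)+20(kt)^{-1/3}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:jury}]
For (i), apply Lemma~\ref{l:poll} to the set of paths with exposure at most $t$. The proof of that lemma does not require equal $p_v$.

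For (ii), let $k=\lfloor2^{16}/(\eps^3t)\rfloor$, so that $20(kt)^{-1/3}\leq\eps/2$. Let $\Sigma$ be the total share of the $A$-voters other than $\rho(x_1),\dots,\rho(x_k)$. By Wilson's algorithm and Lemma~\ref{l:new},
\[
\E\Sigma=\PP(\text{the trail avoids $F_k$ and ends at an $A$-voter})\leq\alpha(t)+\tfrac\eps2\leq\tfrac{1-\eps}2.
\]
Hence $\PP(\Sigma<\frac12)\geq\eps$. Given the forest and the sample, the preferences of $\rho(x_1),\dots,\rho(x_k)$ are independent of $\Sigma$. They are all $B$ with probability at least $(1-p)^k$. If both events occur, $B$ wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:power}]
The voters $\rho(x_1),\dots,\rho(x_k)$ hold the expected share $1-u_k$, so~\eqref{uk} gives the lower bound. For the upper bound, let $X$ be the first walk in Wilson's algorithm and $s=s_{\rho(x_1)}$. The second walk can join the first branch only by meeting $R$, so $\E[s\mid U,X]\leq\chi$. For every $a>0$,
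\[
L_k\leq ka+\E\sum_{v:s_v>a}s_v=ka+\PP(s>a)\leq ka+\PP(\chi>t)+t/a.
\]
Take $a=\sqrt{t/k}$.
\end{proof}

To apply these theorems, we need three estimates for random turnout.

\begin{lemma}\label{l:second}
Let $W\subseteq V$. Let $Z\subseteq R\cap W$ be determined by $U$, the unstopped walk and independent randomness, and let $Z'$ be a conditionally independent copy given $U$. Let $r>0$ and $0<\eps<\frac12$. If $\PP(|Z|<r)\leq\eps$, then
\[
\PP(\chi\leq t)\leq2\eps\qquad\text{for all }t\leq\frac{(\eps r)^4}{|W|^2\,\E|Z\cap Z'|^2}.
\]
If this holds with $\eps=\frac18$, then $1-\Ptr\geq\frac14(1-p)^{2^{22}/t}$ for all such $t>0$.
\end{lemma}

\begin{proof}
Suppose $\PP(\chi\leq t)>2\eps$. Then $\E[|Z|;\chi\leq t]>\eps r$. Let $J=|Z\cap Z'|$ if $\chi\leq t$ and $\chi'\leq t$, and $J=0$ otherwise. By the Cauchy--Schwarz inequality,
\[
\E J=\E\sum_{z\in W}\PP(z\in Z,\chi\leq t\mid U)^2>\frac{(\eps r)^2}{|W|},
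\qquad\text{so}\qquad\PP(J>0)\geq\frac{(\E J)^2}{\E J^2}>t.
\]
But $\PP(J>0)\leq\E[\chi;\chi\leq t]\leq t$, a contradiction. For $\eps=\frac18$ we get $\alpha(t)\leq\frac14$, and Theorem~\ref{t:jury}(ii) gives the last claim.
\end{proof}

\begin{lemma}\label{l:mix}
Suppose that the unstopped walk determines a Markov chain $Y_0,\dots,Y_{m-1}$ on a set $W$ of $M\geq m$ citizens, with uniform starting point. Suppose that its matrix $Q_1$ is symmetric, and that all eigenvalues but one have modulus at most $1-\gamma$, where $0<\gamma\leq1$. If $Z_0:=\{Y_0,\dots,Y_{m-1}\}$ lies in $R$ with probability at least $\frac{15}{16}$, then
\[
1-\Ptr\geq\tfrac14(1-p)^{C_\gamma(1+M/m^2)}.
\]
\end{lemma}

\begin{proof}
We have $\tr Q_1^i\leq1+M(1-\gamma)^i$. The number $\Pi$ of ordered pairs $(i,j)$ with $Y_i=Y_j$ thus has mean at most $m^2/M+2m/\gamma\leq3m/\gamma$. Since $|Z_0|\geq m^2/\Pi$, we get $\PP(|Z_0|<\gamma m/48)\leq\frac1{16}$. Moreover,
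\[
M^2\,\E|Z_0\cap Z_0'|^2\leq\sum_{i,j,i',j'<m}\tr Q_1^{|i-j|+|i'-j'|}\leq m^4+4m^2M/\gamma^2.
\]
Apply Lemma~\ref{l:second} with $\eps=\frac18$ and $r=\gamma m/48$, taking $Z=Z_0$ if $Z_0\subseteq R$ and $Z=\emptyset$ otherwise.
\end{proof}

\begin{lemma}\label{l:time}
Let $Q$ be symmetric, let $T\geq1$ be an integer, and put $g_T=\max_x(I/T+I-Q)^{-1}(x,x)$. If $3g_T\leq\theta qT$, then $\PP(\tau\geq T)\leq2\theta$ and $1-\Ptr\leq2\exp(-\theta^4n/(4T))$.
\end{lemma}

\begin{proof}
The inverse equals $\sum_{i\geq0}(1+1/T)^{-i-1}Q^i$, so $\sum_{i<T}Q^i(x,x)\leq3g_T$. The number $\Pi$ of pairs $i,j<T$ with $X_i=X_j$ therefore has mean at most $6Tg_T$. The number $r$ of distinct citizens among $X_0,\dots,X_{T-1}$ is at least $T^2/\Pi$. Hence
\[
\PP(\tau\geq T)=\E(1-q)^r\leq\E\frac1{qr}\leq\frac{6g_T}{qT}\leq2\theta.
\]
Let $\mathcal G$ consist of the paths with fewer than $T$ steps and at most $1/(\theta q)$ distinct citizens. Each newly visited citizen is a voter with probability $q$, so $\E|R|\leq1/q$. The trail is thus good and ends at an $A$-voter with probability at least $p(1-3\theta)\geq\frac12+\theta$. Each $X_i$ is uniform, so the trail is good and meets a given member of $\mathcal G$ with probability at most $T/(\theta qN)$. Apply Lemma~\ref{l:poll}.
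\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:worst}]
(i) Let $d$ be the smallest degree. Replace $Q$ by the symmetric matrix with entry $1/(\Delta d)$ on each edge and the remaining mass on the diagonal. The forest is still uniform, so $\Ptr$ is unchanged. We claim that
\begin{equation}\label{green}
g_T\leq2T/N+7\sqrt{\Delta T}.
\end{equation}
Let $f=(I/T+I-Q)^{-1}(x,\cdot)$ and $a=f(x)$. Then $f\geq0$, $\sum_yf(y)=T$ and
\[
\sum_{\text{edges }yz}(f(y)-f(z))^2=\Delta d\,\langle f,(I-Q)f\rangle\leq\Delta da.
\]
The set $\Lambda=\{f>a/2\}$ contains $x$ and has at most $2T/a$ members. If $\Lambda=V$, then $a\leq2T/N$. Otherwise there are two cases.
\begin{itemize}
\item If $d>2|\Lambda|$, then $x$ has at least $d/2$ neighbors outside $\Lambda$. So $(d/2)(a/2)^2\leq\Delta da$, and $a\leq8\Delta$.
\item If $d\leq2|\Lambda|$, take a shortest path $x=y_0,\dots,y_r$ to $V\setminus\Lambda$. All neighbors of $y_0,\dots,y_{r-2}$ lie in $\Lambda$, and no citizen is adjacent to more than three of these. Hence $(r-1)d\leq3|\Lambda|$ and $rd\leq5|\Lambda|$. The Cauchy--Schwarz inequality along the path gives $(a/2)^2\leq r\Delta da$, so $a\leq20\Delta|\Lambda|$.
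\end{itemize}
In both cases $a\leq20\Delta|\Lambda|\leq40\Delta T/a$, which proves~\eqref{green}. If $n\geq12/\theta$, Lemma~\ref{l:time} applies with
\begin{equation}\label{T}
T=\bigl\lceil\Delta\bigl(42/(\theta q)\bigr)^2\bigr\rceil
\end{equation}
and gives (i). If $n<12/\theta$, the bound in (i) exceeds one for small $c_p$.

(ii) Let $j$ be the largest integer with $d:=16(j-1)+2\leq1/(200q)$. For small $q_0$ we have $j\geq3$ and $d\geq1/(400q)$. Let $\ell$ be the least integer with
\[
N:=\ell j\bigl(1+\Delta(2d+3)\bigr)\geq N_0.
\]
Since $N/\ell\leq3\Delta d^2\leq\Delta/q^2$, we have $\ell\geq1/q$ and $N\leq2N_0$. For every large $\ell$, there is a $16$-regular graph on $\ell$ vertices whose nontrivial adjacency eigenvalues have modulus at most $8$ \citep{Friedman}. Let $G_0$ be its tensor product with the complete graph on $j$ vertices. Then $G_0$ is $(d-2)$-regular, has $M=\ell j\geq d$ vertices, and the nontrivial eigenvalues of its transition matrix $Q_0$ have modulus at most $\frac12$.

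For each vertex $v$ of $G_0$, create one \emph{hub} and $\Delta$ \emph{connectors}. Join each of these connectors to the hubs of the $d-2$ neighbors of $v$. A \emph{community} is a complete graph on $d+1$ vertices with one edge removed. It is attached to a citizen by joining her to both ends of the missing edge. Attach $\Delta$ communities to each hub and one to each connector. The resulting graph has $N$ vertices. It is connected because $Q_0^2$ is irreducible. Hubs have degree $\Delta d$, and all other vertices have degree $d$.

Record the hubs and connectors visited by the walk, omitting immediate repetitions. The two types alternate, and the hubs $Y_0,Y_1,\dots$ in this record form a chain with matrix $Q_0^2$ and uniform starting point. Up to $Y_{d-1}$, the record has at most $2d$ entries. Between two entries, the walk makes $2/(d-2)$ excursions into communities on average. Counting also a possible initial community, it visits at most six communities on average. It thus visits at most $6(d+1)+2d\leq9d$ distinct citizens on average, and meets a voter with probability at most $9dq<\frac1{16}$.

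Lemma~\ref{l:mix} now applies to the set of hubs, with $m=d$ and $\gamma=\frac34$. Finally, $M/d^2\leq N/(\Delta d^3)\leq400^3q^3N/\Delta$, and $q^3N/\Delta=n^3/(\Delta N^2)\geq1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:exp}]
The spectral decomposition gives $g_T\leq T/N+1/\gamma$. For $n\geq6/\theta$, apply Lemma~\ref{l:time} with $T=\lceil6/(\gamma\theta q)\rceil$. For smaller $n$, the upper bound is trivial.

For the lower bound, replace $Q$ by $(I+Q)/2$. This leaves the law of the forest unchanged and puts the nontrivial eigenvalues in $[0,1-\gamma/2]$. Apply Lemma~\ref{l:mix} with $Y_i=X_i$ and $m=\min\{N,\lceil1/(16q)\rceil\}$. Its hypothesis holds because $X_0,\dots,X_{m-2}$ include a voter with probability at most $\frac1{16}$.
\end{proof}

We turn to homogeneous networks. Write $a_j=\kappa/(\kappa+\mu_j)$, with $\kappa$ as in~\eqref{nu}. Let $\zeta$ be an independent time with $\PP(\zeta\geq i)=(1+\kappa)^{-i}$ for $i\geq0$. Define
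\[
S_n:=\{X_0,\dots,X_\zeta\},\qquad\hit_n(D):=\PP(S_n\cap D\neq\emptyset).
\]

\begin{lemma}\label{l:soft}
On a homogeneous network with $1<n<N$, the following hold.
\begin{enumerate}
\item[(a)] $\E|S_n|=1/q$ and $\PP(|S_n|\leq s)\leq qs$ for $s\geq0$. Under an independent random turnout with mean $n^*$, the set $S_n$ contains no voter with probability at most $n/n^*$.
\item[(b)] $J:=|S_n\cap S_n'|$ satisfies $\E J^2\leq4\nu/(q^4N^2)$ and $\PP(J>0)\leq16/\nu$.
\item[(c)] $\nu(n)/n^2$ is nonincreasing in $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The transition matrix from $X_0$ to $X_\zeta$ is $K=\kappa(\kappa I+I-Q)^{-1}$, which has eigenvalues $a_j$. By homogeneity, $K(y,y)=q$ and $K^2(y,y)=\nu/N$. The strong Markov property gives $h(x,y):=\PP_x(y\in S_n)=K(x,y)/q$. Thus $h$ is symmetric, and
\[
\sum_yh(x,y)=\frac1q,\qquad\sum_yh(x,y)^2=\frac{\nu}{q^2N}=:b,\qquad\PP(y\in S_n)=\frac1n.
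\]

(a) The first sum is $\E_x|S_n|$. For an integer $s$, restart the walk at its $(s+1)$-th distinct citizen. This gives $1/q\leq s+\PP(|S_n|>s)/q$, which is the tail bound. The probability of containing no voter is $\PP(|S_n|<\Gamma)$, where $\Gamma$ is an independent geometric variable with mean $N/n^*$. This is at most $q\,\E\Gamma=n/n^*$.

(b) We have $\PP_x(y,z\in S_n)\leq h(x,y)h(y,z)+h(x,z)h(z,y)$. Averaging over $x$ gives $\E J^2\leq\sum_{y,z}(2h(y,z)/n)^2=4Nb/n^2$, the first claim.

For a walk from $x$, the sum $H=\sum_{z\in S_n}h(x,z)$ has mean $b$. By the Cauchy--Schwarz inequality,
\[
\E_xH^2\leq2\sum_yh(x,y)^2\sum_zh(y,z)h(x,z)\leq2b^2.
\]
The Paley--Zygmund inequality gives $\PP_x(H\geq b/2)\geq\frac18$. Call $x\in S_n$ \emph{rich} if $\sum_{z\in S_n}h(x,z)\geq b/2$. Condition on $S_n'$ and restart the first walk when it enters $S_n'$. This shows that $S_n'$ contains a rich point with probability at least $\PP(J>0)/8$. Next, condition on $S_n$ and restart the second walk at its first rich point. This gives $\E J\geq(b/2)\PP(J>0)/8$. Since $\E J=N/n^2=b/\nu$, the second claim follows.

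(c) The mean $n$ increases with $\kappa$. Since $\kappa\,da_j/d\kappa=a_j(1-a_j)$,
\[
\frac{d\log(\nu/n^2)}{d\log\kappa}=2\Bigl(\frac{\sum a_j^2}{\sum a_j}-\frac{\sum a_j^3}{\sum a_j^2}\Bigr)\leq0
\]
by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hom}]
Let $Z=S_n\cap R$, where both sets come from the same walk, and let $r=\eps/(2q)<N$. One of the two sets contains the other, and each has fewer than $r$ members with probability at most $qr$. So $\PP(|Z|<r)\leq\eps$. Lemma~\ref{l:second} with $W=V$ and Lemma~\ref{l:soft}(b) give
\begin{equation}\label{tail}
\PP\bigl(\chi\leq\eps^8/(64\nu)\bigr)\leq2\eps\qquad(0<\eps<\tfrac12).
\end{equation}
The case $\eps=\frac18$ yields the lower bound.

The upper bound is trivial if $\theta n\leq1$, because $\nu\leq n$. Otherwise, let $\kappa_1$ be the parameter belonging to $n_1=\theta n$. Call a path \emph{short} if its number of steps $i$ satisfies $(1+\kappa_1)^{-i}\geq\frac12$. Given a trail that is not short, the set $S_{n_1}$ of the same walk contains no voter with probability at least $\frac12$. By Lemma~\ref{l:soft}(a), the trail is therefore short with probability at least $1-2\theta$.

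Given a short trail, $R\subseteq S_{n_1}$ with probability at least $\frac12$. Together with Lemma~\ref{l:soft}(b) and (c), this gives
\[
\PP(\text{short},\,R\cap D\neq\emptyset)\leq2\hit_{n_1}(D),\qquad
\E[\hit_{n_1}(R);\text{short}]\leq\frac{32}{\nu(n_1)}\leq\frac{32}{\theta^2\nu}.
\]
Let $\mathcal G$ consist of the short paths $\pi$ with $\hit_{n_1}(\pi)\leq32/(\theta^3\nu)$. The trail is good with probability at least $1-3\theta$. Lemma~\ref{l:poll} with $\eps=\theta$ and $t=64/(\theta^3\nu)$ gives $1-\Ptr\leq2\exp(-\theta^6\nu/256)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dict}]
Let $\eta=\sqrt{\nu-1}\to0$, and assume $\eta<\frac12$. Let $n_1$ be the mean that belongs to $\kappa_1=\kappa/(2\eta)$, and put $\tilde a_j=\kappa_1/(\kappa_1+\mu_j)$. For $j\geq2$,
\[
\tilde a_j\leq\frac{a_j}{2\eta}\leq\frac12,\qquad\tilde a_j\geq\frac{a_j}{2\eta}(1-\tilde a_j)\geq\frac{a_j}{4\eta}.
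\]
Hence $n_1\geq n/(8\eta)$, $\nu(n_1)\leq2$ and $n_1\leq\sqrt{2N}$. In particular, $N\to\infty$. Write $\hit=\hit_{n_1}$.

Fix $\eps\in(0,\frac12)$ and let $n^*=n_1/\eps$, which eventually lies in $(n,N)$. By Lemma~\ref{l:soft}(c), $\nu(n^*)\leq2/\eps^2$. Couple $U$ with a random turnout $U^*\supseteq U$ of mean $n^*$. When $U\neq\emptyset$, couple the forests as in Fact~\ref{f:mon}. By~\eqref{uk} and~\eqref{tail}, the probabilities $u_k^*$ for turnout $n^*$ tend to zero as $k\to\infty$, uniformly along the sequence. So we can fix $k$, depending only on $\eps$, with
\[
2(1+u_1^*+\dots+u_k^*)/(k+1)\leq\eps.
\]

\emph{Step 1: One of $k$ branches is easy to hit.} In the forest for $U^*$, let $D$ be the union of all paths between $x_i$ and $x_j$ with $i,j\leq k$ in a common tree, including $i=j$. Put $D=\emptyset$ if $U^*=\emptyset$. For $U^*\neq\emptyset$, call the index $k+1$ \emph{loose} unless the branch of $x_{k+1}$ meets the other $k$ branches and first does so in $D$. Define looseness of each other index in the same way, relative to the remaining $k$ indices.

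Each tree has at most two loose indices. Indeed, if it contains several sample points, let $w$ be the first citizen common to all their branches, and choose two indices whose branches first meet at $w$. The branch of any third index first meets the others at a point between some other sample point $x_j$ and $w$. Within this tree, the union of the paths between the other sample points is connected and contains $x_j$ and $w$. It therefore contains that point.

The sample meets $1+u_1^*+\dots+u_k^*$ trees on average. By exchangeability, $k+1$ is loose with probability at most $\eps$. If it is not loose, the walk from $x_{k+1}$ in Wilson's algorithm meets $D$ no later than it meets $U^*$. By Lemma~\ref{l:soft}(a), the set $S_{n_1}$ of this walk meets $U^*$ with probability at least $1-\eps$. Hence $\E\hit(D)\geq1-2\eps$, and $\PP(\hit(D)<\frac12)\leq4\eps$.

If $U\neq\emptyset$, let $\pi_i$ be the branch of $x_i$ in the forest for $U$. By the coupling, $D\subseteq\pi_1\cup\dots\cup\pi_k$. So $\hit(D)\geq\frac12$ implies $\hit(\pi_i)\geq1/(2k)$ for some $i$.

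\emph{Step 2: Such a branch attracts almost everybody.} Cut an independent walk with uniform start into consecutive pieces, whose lengths are independent copies of the time $\zeta$ for $\kappa_1$. Fix a set $\pi$ with $\hit(\pi)\geq1/(2k)$, and let $\xi_i$ indicate that piece $i$ meets $\pi$. The starting points of the pieces form a stationary chain with a symmetric matrix whose nontrivial eigenvalues are $\tilde a_j\in[0,\frac12]$. Hence $|\mathrm{Cov}(\xi_i,\xi_j)|\leq2^{-(j-i-1)}$ for $i<j$, and $\xi_1+\dots+\xi_m$ has variance at most $5m$. By Chebyshev's inequality, the first $m$ pieces miss $\pi$ with probability at most $20k^2/m$. Averaged over $U$, they contain a voter with probability at most $mn/n_1\leq8m\eta$. Wilson's algorithm thus gives
\[
\PP\bigl(U\neq\emptyset,\ \hit(\pi_1)\geq1/(2k),\ \rho(x_2)\neq\rho(x_1)\bigr)\leq20k^2/m+8m\eta.
\]
For $m=\lceil\eta^{-1/2}\rceil$, the right-hand side tends to zero.

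If the largest share is at most $1-\eps$, then $U\neq\emptyset$, and $\rho(x_2)\neq\rho(x_1)$ has probability at least $\eps$ given the forest and $x_1$. Combining both steps, we obtain
\[
\PP\bigl(\max_vs_v\leq1-\eps\bigr)\leq4\eps+\frac k\eps\Bigl(\frac{20k^2}m+8m\eta\Bigr)\longrightarrow4\eps.
\]
As $\eps$ is arbitrary, the largest share tends to one in probability. If $n\to\infty$, then $U\neq\emptyset$ with probability tending to one, and the holder of that share favors $A$ with probability $p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:split}]
We may assume $n\geq12/\theta$. Truncate the walk at its $m$-th distinct citizen, where $m=\lceil1/(\theta q)\rceil\leq N$. On a homogeneous network, the truncated walk visits a given citizen with probability $\beta:=m/N$. On a graph, use the symmetric matrix from the proof of Theorem~\ref{t:worst}, which only adds waiting times, and also truncate after $T$ positions, with $T$ as in~\eqref{T}. A given citizen is then visited with probability at most $\beta:=T/N$. In both cases, the truncated walk contains a voter with probability at least $1-3\theta$.

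Poll as in Lemma~\ref{l:poll}. Round $i$ is abandoned if $x_i$ was sampled before, which has probability at most $(i-1)\beta$. Otherwise, follow the vote of $x_i$ until it reaches a voter or the walk is truncated. Earlier rounds have read the status and preference of a set $D$ of at most $(i-1)m$ citizens, of whom at most $i-1$ are voters. If these data are replaced by independent copies, the walk ends at an $A$-voter with probability at least $p(1-3\theta)\geq\frac12+\theta$. The true data give the same result unless the truncated walk visits a member of $D$ who is a voter in one of the two versions. This has probability at most $(i-1)(1+qm)\beta$.

The conditional success probability is thus at least $\frac12+\theta-4(i-1)\beta/\theta$. This is at least $\frac12+\frac\theta2$ for $i\leq\lceil\theta^2/(8\beta)\rceil$. As in Lemma~\ref{l:poll}, we conclude that $1-\Psp\leq2\exp(-\theta^4/(16\beta))$. Inserting the two values of $\beta$ gives the result.
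\end{proof}

\begin{proof}[Derivation of Table~\ref{tab}]
The last row is Proposition~\ref{p:exp}. On the torus with side $\ell$ and fixed dimension $D$, the eigenvalues are of order $|z|^2/\ell^2$, where $z\in\mathbb Z^D\cap(-\ell/2,\ell/2]^D$. Since $\mu_j\leq2$, the condition $n\leq N/2$ implies $\kappa\leq2$. With $b=\kappa\ell^2$ and $n\geq2$, equation~\eqref{nu} gives
\[
n\asymp\sum_{r=1}^\ell\frac{b\,r^{D-1}}{b+r^2},\qquad\nu\asymp1+\sum_{r=1}^\ell\frac{b^2r^{D-1}}{(b+r^2)^2}.
\]
Put $\lambda=\log(2+\ell^2/(1+b))$ and split the sums at $r=\sqrt b$. For $D=1$, we get $\nu\asymp n\asymp\sqrt b$. For $D=2$, we get $n\asymp b\lambda$ and $\nu\asymp1+b$. For $D\geq3$, we get $n\asymp b\ell^{D-2}$, while $\nu$ is of order $1+b^{3/2}$, $1+b^2\lambda$ and $1+b^2\ell^{D-4}$ for $D=3$, $D=4$ and $D\geq5$, respectively. Eliminating $b$ and applying Theorem~\ref{t:hom} gives the entries.
\end{proof}

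\end{document}
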